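\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\vol}{vol}

\title{Global optimization of noisy nonsmooth composite blackboxes\\ at the asymptotic rate of smooth ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A blackbox often alternates smooth computations with nonsmooth operations such as absolute values, maxima or eigenvalues.
This work considers any finite composition, on $[0,1]^n$, of $C^s$ maps ($s>1$) and of locally Lipschitz maps definable in one o-minimal structure.
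A hidden constraint of the same form is allowed if it is qualified at one global minimiser.
Only unbiased Monte-Carlo draws of the final value, with bounded variance, are observed.
One algorithm, which is given nothing but $n$, is shown to reach almost surely a global optimality gap at most $N^{-s/(2s+n)+o(1)}$ after $N$ draws.
More precisely, the gap is at most $N^{-1/(2+d)+o(1)}$, where $d\le n/s$ is the near-optimality dimension measured as if the function were $C^s$.
If the smooth maps are $C^\infty$, the bound is $N^{-1/2+o(1)}$ in every dimension.
These exponents are optimal, already for smooth objectives.
The $o(1)$ term depends on the function, and this is unavoidable.
Only draws are counted: the internal computations of the algorithm are not practical.

\medskip
\noindent derivative-free, blackbox, noisy, adaptive precision, global optimization, nonsmooth composite function, hidden constraint, o-minimal structure.

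\section{Introduction}

This work studies the problem
\begin{equation}\label{eq:problem}
f_*=\min_{x\in I} f(x),\qquad I=[0,1]^n,
\end{equation}
where the blackbox $f$ equals $+\infty$ wherever a hidden constraint is violated.
Its finite values can only be estimated.
In the adaptive precision model of Alarie, Audet, Bouchet and Le Digabel~\cite{AABL}, a standard deviation $\sigma$ is bought with $\sigma^{-2}$ Monte-Carlo draws.
Their convergence analysis concerns stationarity in the limit, but their experiments measure the optimality gap as a function of the number $N$ of draws.
The question addressed here is how fast this gap can decrease.

The answer depends on the regularity of $f$.
A simulation typically consists of smooth steps separated by kinks, as in the piecewise smooth programs of~\cite{Gr}.
Its output is then merely Lipschitz, however smooth the steps are.
Its near-optimal sets are thin curved valleys, whose position the user does not know.
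Three lines of work are relevant.

The first one is local.
Direct-search and trust-region methods control the precision so as to converge to stationary points~\cite{AABL,StoMADS,PW06,ASTRO}.
Manifold sampling~\cite{LMW} exploits a composite structure, but it needs to know the outer function and to observe the inner values.
These methods do not bound the global gap.

The second one is global and handles nonsmooth functions by subdividing the domain~\cite{BGV,BMSS,GVM,KSU}.
For a Lipschitz function it gives $N^{-1/(2+d_1)}$ up to logarithms, where $t^{-d_1}$ cubes of side $t$ cover the set $\{f\le f_*+t\}$.
The exponent $d_1$ may be as large as $n$, and a single kink can bring it close to $n-1$.
Bull~\cite{Bull} obtains $N^{-1/2}$ up to logarithms for finitely many elliptical or separable optima, by adapting boxes along the axes.
His condition fails on sharp oblique valleys.

The third one is global and assumes that $f$ itself is $C^s$.
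Local polynomial regression then gives the rate $N^{-s/(2s+n)}$ up to logarithms, and faster rates when the near-optimal sets are small~\cite{PTPK,WBS}.
Cubes of side $t$ are in effect replaced by the much larger cubes of side $t^{1/s}$.
A kink at the optimum puts $f$ outside this theory.

The present work shows that, for each fixed function, the kinks do not change the exponent.
Let $f$ be built from $C^s$ maps and from locally Lipschitz maps definable in one o-minimal structure, with a hidden constraint of the same form that is qualified at a minimiser.
Let $t^{-d}$ cubes of side $t^{1/s}$ cover $\{f\le f_*+t\}$ for small $t$, which always holds, up to a constant factor, with $d=n/s$.
Then the incumbent $x^N$ of Algorithm~\ref{algo:main} satisfies, almost surely,
\[
f(x^N)-f_*\le N^{-1/(2+d)+o(1)} .
\]
The algorithm knows neither $s$, nor $d$, nor any of the maps.
The smooth maps are arbitrary, so $f$ need not be definable: it may have infinitely many isolated local minima and a fractal set of kinks.
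To the author's knowledge, the best published guarantees for this whole class are those of the second line of work.

The algorithm never fits a model to the values of $f$.
It only ranks them, and it polls inside polynomial images of a cube that already contain many good points.
Such frames bend and extend along valleys.
The difficulty is that there are many of them, and that their union could be large.
This is ruled out by an argument from the Kakeya problem, due to Katz and Rogers~\cite{KR} and developed by Zahl~\cite{Zahl}; see~\cite{BS} for related work in o-minimal structures.
Sampling inside sublevel sets goes back to pure adaptive search~\cite{ZS}, and the harmonic allocation of evaluations is borrowed from~\cite{BGV}.

Section~\ref{sec:algo} gives the assumptions and the algorithm.
Section~\ref{sec:conv} proves the rate.
Section~\ref{sec:lower} proves that it is optimal and works out examples.

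\section{A direct search with curved frames}\label{sec:algo}

\subsection{Notations and mathematical optimization problem}

The dimension $n$ is fixed, $\|\cdot\|$ is the maximum norm, and $\vol$ is the Lebesgue measure.
The function $f:I\to\R\cup\{+\infty\}$ is Borel and attains a finite minimum $f_*$.
A \emph{draw} at $x$ returns $+\infty$ if $f(x)=+\infty$.
Otherwise it returns a real random variable whose mean, given the past, is $f(x)$, and whose variance, given the past, is at most an unknown constant $\sigma_{\max}^2$.
Averages of Gaussian draws give the model of~\cite{AABL}.
An estimate $y(x)$ is \emph{$\eps$-accurate} if $|y(x)-f(x)|\le\eps$, or if both values are $+\infty$.

The word \emph{definable} refers to a fixed o-minimal expansion of the real field~\cite{vdD}, unknown to the algorithm.
Semialgebraic sets and maps are always definable.
By~\cite{Sp}, the structure may be enlarged so that real powers are definable as well.
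A family of sets is definable if its members are the fibres of one definable set.
The following facts are used; the first five are in~\cite[Chapters 3--7]{vdD}.
\begin{enumerate}
\item[(O1)] The number of connected components is bounded in a definable family.
\item[(O2)] A definable function of one variable is $C^1$, and constant or strictly monotone, on some interval $(0,t_0)$.
\item[(O3)] A definable map on a subset of $\R^n$ is $C^1$ on an open definable subset of full measure.
\item[(O4)] A point can be chosen definably in each nonempty member of a definable family.
\item[(O5)] A definable family has finite Vapnik--Chervonenkis (VC) dimension.
\item[(O6)] (Yomdin--Gromov, in the form of~\cite[Section 5]{PW}.) Given $r$ and a definable family of subsets of $(0,1)^n$, each member of dimension $n$ is the union of the images of a bounded number of $C^r$ maps on $(0,1)^n$, whose partial derivatives of order at most $r$ are bounded by $1$.
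\end{enumerate}

A map is $C^s$ if it has derivatives of order $\lceil s\rceil-1$ that are locally H\"older with exponent $s-\lceil s\rceil+1$.

\begin{definition}[Composite problem]\label{def:composite}
Let $s>1$.
A \emph{composite of order $s$} is a finite composition of maps between open subsets of Euclidean spaces, each of which is either $C^s$, or locally Lipschitz and definable.
Problem~\eqref{eq:problem} is a \emph{composite problem of order $s$} if
\[
f(x)=\varphi(x)\ \text{ when } c(x)\le0,\qquad f(x)=+\infty\ \text{ otherwise},
\]
where $\varphi$ and $c$ are real composites of order $s$ on a neighbourhood of $I$, and if some global minimiser $x_*$ is \emph{qualified}.
This means that either $c(x_*)<0$, or there are a unit vector $u$ and $a>0$ such that
\begin{equation}\label{eq:cq}
x+\lambda u\in I\quad\text{and}\quad c(x+\lambda u)\le c(x)-a\lambda
\end{equation}
for all $x\in I$ near $x_*$ and all small $\lambda>0$.
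\end{definition}

An unconstrained problem corresponds to $c=-1$.
When $c$ is a maximum of $C^s$ functions and $x_*$ is interior to $I$, the Mangasarian--Fromovitz condition implies~\eqref{eq:cq}.
The values of $c$ are never observed.

The analysis only uses the following consequence, established in Lemma~\ref{lem:composite}.

\begin{definition}[Tameness of order $s$ at a minimiser]\label{def:tame}
Given $s>0$ and a global minimiser $x_*$, let
\[
H_t=\{x\in I\mid f(x)\le f_*+t,\ \|x-x_*\|^s\le t\}.
\]
The function $f$ is \emph{tame of order $s$} if, for some $x_*$, there are constants $A,K\ge1$ and definable families $(S_t)$ and $(O_t)$ of subsets of $I$, with $S_t$ nondecreasing in $t$, such that for all small $t>0$
\[
S_t\subseteq H_t\subseteq O_t,\qquad t^K\le\vol O_t\le\vol S_{At}.
\]
\end{definition}

Finally, let $\mathcal N_s(t)$ be the least number of cubes of side $t^{1/s}$ covering $\{f\le f_*+t\}$, and set
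\[
d_s(f)=\limsup_{t\to0}\frac{\log\mathcal N_s(t)}{\log(1/t)}\in[0,n/s].
\]

\subsection{Meshes, frames and windows}

As in mesh adaptive direct search~\cite{MADS}, trial points lie on meshes that are progressively refined, and they are selected inside frames.
Here the meshes are random and the frames are curved.

The \emph{mesh} $X_\ell$ consists of the first $2^\ell$ terms of a sequence of independent uniform points of $I$.
A \emph{frame of degree $k$} is a polynomial map $P:\R^n\to\R^n$ of degree at most $k$.
Its \emph{image} is $P(I)$ and its \emph{size} is
\[
|P|=\max_{u\in I}|\det DP(u)|.
\]
The \emph{windows} of scale $m$ are the overlapping cubes
\[
\W_m=\bigl\{2^{-m}(z+[0,2]^n)\mid z\in\{0,\dots,2^m-1\}^n\bigr\}.
\]
Any subset of $I$ of diameter at most $2^{-m}$ is contained in one of them.

The \emph{cache} $\V$ is the set of evaluated points, each stored with its estimate.
Fix integers $k$ and $M$.
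The \emph{score} of a point $x$, at level $\ell$ and in the window $W$, is the least $\tau$ with the following property:
\begin{quote}
some frame of degree $k$ and size at most $kM2^{-\ell}$ has an image that contains $x$ and at least $M$ points of $\V\cap W$ with estimates at most $\tau$.
\end{quote}
The score is $+\infty$ if there is no such $\tau$.
It can be computed by quantifier elimination.
Algorithm~\ref{algo:search} evaluates the points of lowest score first, and spends more on the windows that look best.
Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{$\mathit{Search}(k,B,L)$}\label{algo:search}
\begin{algorithmic}[1]
\State $M\gets L^2$, $\V\gets\emptyset$; generate new meshes $X_1\subset\dots\subset X_L$
\For{$\ell=1,\dots,L$}
\For{$m=0,\dots,L$}
\State Sort $\W_m$ by the lowest estimate cached in each window ($+\infty$ if none)
\For{each window $W\in\W_m$ of rank $\rho\le B$}
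\For{$\lfloor B/\rho\rfloor$ iterations, as long as $X_\ell\cap W\not\subseteq\V$}
\State Evaluate a point of $(X_\ell\cap W)\setminus\V$ of lowest score and add it to $\V$
\EndFor
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The search evaluates at most
\begin{equation}\label{eq:calls}
L(L+1)\,B\,(1+\ln B)
\end{equation}
points.
Since $\W_0$ is a single window containing $I$, every mesh with $2^\ell\le B$ is evaluated entirely.

\subsection{Precision control}

The best compromise between precision and number of points depends on $f$.
Algorithm~\ref{algo:main} therefore gives about the same number of draws to each precision, and keeps the point with the best upper confidence bound.
It uses median-of-means estimates~\cite{NY}.
The point $x^N$ is the incumbent of the last round completed within $N$ draws.

\begin{algorithm}[ht]
\caption{Search with adaptive precision}\label{algo:main}
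\begin{algorithmic}[1]
\For{round $i=1,2,\dots$}
\For{$j=1,\dots,i$ and $k=1,\dots,i$}
\State Run $\mathit{Search}(k,4^{i-j},i^2)$; each estimate is a median of $16i+1$ means of $4i\,4^j$ draws
\EndFor
\State Incumbent $\gets$ a point minimising $y(x)+2^{-j}$ over all estimates of round $i$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

The proof has two halves.
The inner sets $S_t$ contain a continuous path of frames of almost maximal volume, which the search follows.
The outer sets $O_t$ confine everything that the search may prefer to this path.
Below, $C$ and $c'$ denote positive constants that may change from line to line and never depend on $t$, $\eps$, $\ell$, $L$ or $B$.

\subsection{Technical lemmas}

\begin{lemma}[Composite problems are tame at a minimiser]\label{lem:composite}
The objective of a composite problem of order $s$ is tame of order $s$.
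\end{lemma}

\begin{proof}
Let $x_*$ be qualified and write $r(x)=\|x-x_*\|^s$.
Write $\varphi=G_p\circ\dots\circ G_1$ and $z_i=G_i\circ\dots\circ G_1$, with $z_0(x)=x$.
All these maps are locally Lipschitz.
Replace each $C^s$ map $G_i$ by its Taylor polynomial $G_i^0$ of degree $\lceil s\rceil-1$ at $z_{i-1}(x_*)$, and let $G_i^0=G_i$ for the other maps.
Denote the new partial compositions by $z_i^0$.
Near $x_*$,
\[
\|z_i(x)-z_i^0(x)\|\le C\|z_{i-1}(x)-z_{i-1}(x_*)\|^s+C\|z_{i-1}(x)-z_{i-1}^0(x)\|.
\]
By induction, the left side is at most $Cr(x)$.
The same applies to $c$.
Hence there are definable functions $\varphi_0,c_0$ and a constant $C_0\ge1$ with $|\varphi-\varphi_0|\le C_0r$ and $|c-c_0|\le C_0r$ near $x_*$.
For small $t$, set
\begin{align*}
S_t&=\{x\in I\mid r\le t,\ \varphi_0+C_0r\le f_*+t,\ c_0+C_0r\le0\},\\
O_t&=\{x\in I\mid r\le t,\ \varphi_0\le f_*+2C_0t,\ c_0\le C_0t\}.
\end{align*}
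Then $S_t$ is nondecreasing and $S_t\subseteq H_t\subseteq O_t$.
Since $\varphi$ and $c$ are Lipschitz, $O_t$ contains all points of $I$ within distance $c't$ of $x_*$.
Thus $\vol O_t\ge t^{n+1}$ for small $t$.

If $c(x_*)<0$, the conditions on $c_0$ hold near $x_*$, and $O_t\subseteq S_{3C_0t}$.
Otherwise let $\Lambda=(2+2^{s+1})C_0/a$, take $x\in O_t$, and put $x'=x+\Lambda tu$.
Because $s>1$, one has $r(x')\le2^st$ for small $t$.
Also $c(x)\le2C_0t$ and $\varphi(x)\le f_*+3C_0t$.
By~\eqref{eq:cq}, $x'\in I$ and
\begin{align*}
c_0(x')+C_0r(x')&\le c(x')+2^{s+1}C_0t\le(2C_0-a\Lambda+2^{s+1}C_0)t=0,\\
\varphi_0(x')+C_0r(x')&\le\varphi(x')+2^{s+1}C_0t\le f_*+Ct.
\end{align*}
So a translate of $O_t$ lies in $S_{At}$ for some constant $A$.
\end{proof}

The next lemmas use the equivalence of norms on polynomials of bounded degree, in the following form.
If $q$ is such a polynomial and $D$ is a cube of side $h$, then
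\begin{equation}\label{eq:poly}
|q|\ge c'\max_D|q|\quad\text{on some cube of side $c'h$ inside the central half of $D$.}
\end{equation}
The \emph{central half} is the concentric closed cube of side $h/2$.
The constant depends only on $n$ and on the degree.

\begin{lemma}[Size and volume of a frame]\label{lem:size}
A frame $P$ of degree $k$ satisfies $\vol P(G)\le|P|\vol G$ for every Borel set $G\subseteq I$.
Moreover $\vol P(I)\ge\kappa|P|$, where $\kappa>0$ depends only on $n$ and $k$.
\end{lemma}

\begin{proof}
The first claim follows from the area formula.
By B\'ezout's theorem, a point has at most $k^n$ preimages at which $DP$ is invertible.
The area formula and~\eqref{eq:poly} then give $k^n\vol P(I)\ge\int_I|\det DP|\ge c'|P|$.
\end{proof}

\begin{lemma}[A definable set contains a frame of almost the same volume]\label{lem:inscribed}
Let $(S_t)$ be a definable family of subsets of $I$ and let $\beta>0$.
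There are $k_0$ and $c'>0$ such that each $S_t$ of volume $v>0$ contains the image of a frame of degree $k_0$ and of size at least $c'v^{1+\beta}$.
\end{lemma}

\begin{proof}
Take an integer $r\ge3$ with $2n/(r-1)\le\beta$, and apply (O6) to $S_t\cap(0,1)^n$.
By the area formula, one of the maps, say $\phi$, has $|\det D\phi(u_0)|\ge c'v$ at some point $u_0$.
Let $h=c_1v^{2/(r-1)}$, where $c_1\in(0,1)$ is chosen below.
No other constant depends on $c_1$, except in the last line of the proof.
Let $D\subset(0,1)^n$ be a closed cube of side $h$ containing $u_0$, and let $T$ be the Taylor polynomial of $\phi$ of degree $r-1$ at $u_0$.
On $D$,
\begin{equation}\label{eq:taylor}
\|T-\phi\|\le Cc_1^{r-1}v^2h,\qquad\|DT-D\phi\|\le Cc_1^{r-1}v^2 .
\end{equation}
By~\eqref{eq:poly}, $|\det DT|\ge c'v$ on a cube $D'$ of side $c'h$ inside the central half of $D$.
If $c_1$ is small, \eqref{eq:taylor} gives $|\det D\phi|\ge c'v$ on $D'$ as well.
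The entries of $D\phi$ are bounded, so $\|D\phi(u)^{-1}\|\le1/\lambda$ for $u\in D'$, with $\lambda=c'v$.

Fix $u\in D'$.
The second derivatives of $\phi$ are bounded.
Hence, for $R=c'vh$ with a small enough constant, the ball of radius $R$ around $u$ lies in $D$, and $\|D\phi-D\phi(u)\|\le\lambda/2$ on it.
By the quantitative inverse function theorem, its image under $\phi$ contains the ball of radius $\lambda R/2=c'v^2h$ around $\phi(u)$.
If $c_1$ is small, this ball contains $T(u)$ by~\eqref{eq:taylor}.
Therefore $T(D')\subseteq S_t$.
Composing $T$ with a homothety from $I$ onto $D'$ gives a frame of degree $r-1$ and of size at least $c'vh^n\ge c'v^{1+\beta}$.
\end{proof}

From now on, $b=\max\{3,8^s\}$.

\begin{lemma}[A continuous path of frames leads to the minimiser]\label{lem:path}
Let $f$ be tame of order $s$ and let $\eta>0$.
There are $k_0$, $\bar t>0$, and frames $P_t$ of degree $k_0$ with images $Q_t\subseteq S_t$, such that on $(0,\bar t\,]$:
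\begin{enumerate}
\item[(a)] $w(t)=|P_t|$ is continuous, strictly increasing, tends to $0$ at $0$, and $w(t)\ge c't^{K+\eta}$;
\item[(b)] $\vol O_{bt}\le Ct^{-\eta}w(t)$;
\item[(c)] the indicator function of $Q_t$ depends continuously on $t$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v(t)=\vol S_t$.
Then $(t/A)^K\le v(t)\le(2t^{1/s})^n$ for small $t$.
Take $k_0$ from Lemma~\ref{lem:inscribed} with $\beta=\eta/K$, and define
\[
w(t)=\tfrac12\sup\{|P|\mid P\text{ is a frame of degree }k_0,\ P(I)\subseteq S_t\}.
\]
This function is definable and nondecreasing.
Lemmas~\ref{lem:size} and~\ref{lem:inscribed} give $c'v^{1+\beta}\le w\le Cv$.
Hence $w(t)\to0$, $w(t)\ge c't^{K+\eta}$, and $v(t)\le Ct^{-\eta}w(t)$.
By (O2), $w$ is $C^1$ and strictly increasing near $0$.

The function $tw'(t)/w(t)$ is definable, so it has a limit in $[0,+\infty]$ at $0$.
An infinite limit would make $w$ vanish faster than every power of $t$, which is false.
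So this function is bounded near $0$, and integration gives $w(Abt)\le Cw(t)$.
Then (b) follows from
\[
\vol O_{bt}\le v(Abt)\le Ct^{-\eta}w(Abt)\le Ct^{-\eta}w(t).
\]

The size of $u\mapsto P(\lambda u)$ varies continuously from $0$ to $|P|$ as $\lambda$ goes from $0$ to $1$.
So $S_t$ contains the image of a frame of size exactly $w(t)$.
Choose such a frame $P_t$ by (O4).
This gives (a), and the coefficients of $P_t$ are continuous near $0$ by (O2).

For (c), fix $t$ and let $t'\to t$.
A point outside the compact set $Q_t$ is eventually outside $Q_{t'}$.
Almost every point of $Q_t$ is the image of an interior point of $I$ at which $DP_t$ is invertible.
Such a point eventually belongs to $Q_{t'}$, by the implicit function theorem.
Dominated convergence concludes.
\end{proof}

The next lemma bounds the union of all frames that are partly filled by a definable set.
Its Jacobian computation adapts that of~\cite{KR}.
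A version for straight tubes in semialgebraic sets is~\cite[Lemma 2.6]{Zahl}.

\begin{lemma}[Partly filled frames have a small union]\label{lem:union}
Let $(O_t)$ be a definable family of subsets of $I$, let $k\ge1$, and let $\theta\in(0,1]$.
There is a definable family $(E_t)$ such that $\vol E_t\le C\vol O_t$, and such that $E_t$ contains the image of every frame $P$ of degree $k$ with
\[
\vol(P(I)\cap O_t)\ge\theta|P|>0 .
\]
\end{lemma}

\begin{proof}
Let $P$ be such a frame and let $x=P(u_0)$ with $u_0\in I$.
By Lemma~\ref{lem:size}, the set $G=I\cap P^{-1}(O_t)$ has volume at least $\theta$.
For $\xi\in[1-\theta/(2n),1]$, the map $u\mapsto u_0+\xi(u-u_0)$ sends $I$ onto a subcube of volume $\xi^n\ge1-\theta/2$.
It therefore sends a set of measure at least $\theta/2$ into $G$.
By Fubini's theorem, there is $u\in I$ for which the curve
\[
\gamma(\xi)=P(u_0+\xi(u-u_0))
\]
lies in $O_t$ for a set of $\xi\in[0,1]$ of measure at least $\theta^2/(4n)$.
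By (O1), this set has a bounded number of components.
So it contains one of the intervals $J_i=[i/\mu,(i+1)/\mu]$, $0\le i<\mu$, for an integer $\mu$ independent of $t$, $P$ and $x$.
Thus $x$ belongs to $E_t=\bigcup_iE_t^i$, where
\[
E_t^i=\{\gamma(0)\mid\gamma\text{ is a polynomial curve of degree at most }k,\ \gamma(J_i)\subseteq O_t\}.
\]
These families are definable.

It remains to bound $\vol E_t^i$.
By (O4), choose definably in $(t,x)$ a curve $\gamma_{t,x}$ with $\gamma_{t,x}(0)=x$ and $\gamma_{t,x}(J_i)\subseteq O_t$, for $x\in E_t^i$.
Let $\Omega_t$ be the set of interior points of $E_t^i$ near which the coefficients of this curve are $C^1$ in $x$.
The family $(\Omega_t)$ is definable, and $\Omega_t$ has full measure in $E_t^i$ by (O3).
On $\Omega_t$, write $\Phi_\xi(x)=\gamma_{t,x}(\xi)$.
For fixed $x$, $\det D\Phi_\xi(x)$ is a polynomial in $\xi$ of degree at most $nk$.
It equals $1$ at $\xi=0$, since $\Phi_0$ is the identity.
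By equivalence of norms,
\[
\int_{J_i}|\det D\Phi_\xi(x)|\,d\xi\ge c' .
\]
For any $z$, the set $\{x\in\Omega_t\mid\Phi_\xi(x)=z,\ \det D\Phi_\xi(x)\ne0\}$ is discrete.
By (O1), its cardinality is bounded independently of $(t,\xi,z)$.
For $\xi\in J_i$, the map $\Phi_\xi$ takes its values in $O_t$, so the area formula gives
\[
\int_{\Omega_t}|\det D\Phi_\xi(x)|\,dx\le C\vol O_t .
\]
Integrating over $\xi\in J_i$ and exchanging the integrals gives $c'\vol\Omega_t\le C\vol O_t$.
\end{proof}

\begin{lemma}[The meshes measure volumes]\label{lem:mesh}
Let $\mathcal Z$ be a definable family of subsets of $I$ and let $M=L^2$.
If $L$ is large enough, then with probability at least $1-2^{-L}$, all $\ell\le L$ and all $Z\in\mathcal Z$ satisfy
\begin{equation}\label{eq:mesh}
2^{\ell-1}\vol Z-M/2\le\#(X_\ell\cap Z)\le2^{\ell+1}\vol Z+M/2 .
\end{equation}
\end{lemma}

\begin{proof}
By (O5), $\mathcal Z$ has a finite VC dimension $\nu$.
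Write $p=\vol Z$ and $\hat p=2^{-\ell}\#(X_\ell\cap Z)$.
The relative deviation inequalities~\cite[Theorem 5.1]{BBL} state that
\[
p-\hat p\le a\sqrt p\quad\text{and}\quad\hat p-p\le a\sqrt{\hat p}\qquad\text{for all }Z\in\mathcal Z,
\]
except with probability at most $8(2^{\ell+1}+1)^\nu\exp(-2^\ell a^2/4)$.
Take $a^2=M2^{-\ell-1}$.
Then $a\sqrt q\le(q+a^2)/2$, for $q=p$ and $q=\hat p$, gives~\eqref{eq:mesh}.
The total probability of failure is at most $8L(2^{L+1}+1)^\nu e^{-L^2/8}$, which is below $2^{-L}$ for large $L$.
\end{proof}

\subsection{Convergence theorems}

The first theorem makes no probabilistic assumption on the errors.
They may be biased or adversarial.

\begin{theorem}[Few points suffice at the target precision]\label{thm:search}
Let $f$ be tame of order $s$, let $d=d_s(f)$, and let $\eta>0$.
There are an integer $k$ and a constant $C_*$ with the following property.
If $\eps\in(0,1]$ and the integers $L$ and $B$ satisfy
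\[
L\ge C_*\log(2/\eps),\qquad B\ge C_*L^2\eps^{-d-2\eta},
\]
then there is an event of probability at least $1-2^{-L}$, depending only on the meshes, on which any run of $\mathit{Search}(k,B,L)$ with $\eps$-accurate estimates evaluates a point $x$ with $f(x)\le f_*+\eps$.
\end{theorem}

\begin{proof}
Take $k_0$, $\bar t$, $P_t$, $Q_t$ and $w$ from Lemma~\ref{lem:path}.
Reduce $\bar t$ so that $2\bar t^{\,1/s}\le1$, so that Definition~\ref{def:tame} applies on $(0,b\bar t\,]$, and so that $\mathcal N_s(3t)\le t^{-d-\eta}$ for $t\le\bar t$.
Let $\kappa$ be the constant of Lemma~\ref{lem:size} for degree $k_0$, and fix $k\ge\max\{k_0,12/\kappa\}$.
Take $(E_t)$ from Lemma~\ref{lem:union} with this $k$ and $\theta=1/(4k)$.
The event of the theorem is that of Lemma~\ref{lem:mesh}, for the family of all sets
\[
Q_t\cap Q_{t'},\qquad P(I)\cap O_t\ \ (P\text{ of degree }k),\qquad E_t\cap I .
\]
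Taking $C_*$ large makes $L$ as large as needed.

Let $a_\ell=kM2^{-\ell}$ be the frame size allowed at level $\ell$.
Let $\ell_0$ be the first index with $a_{\ell_0}\le w(\bar t\,)$.
Then $\ell_0\ge2$ and $2^{\ell_0}\le CM\le\min\{B,2^L\}$.
For $\ell\ge\ell_0$, define $t_\ell\in(0,\bar t\,]$ by $w(t_\ell)=a_\ell$.
Consider the statement
\begin{equation}\label{eq:induction}
X_{\ell-1}\cap Q_{t_\ell}\subseteq\V\quad\text{at the end of level }\ell-1 .
\end{equation}
It holds for $\ell=\ell_0$, because $X_{\ell_0-1}$ is evaluated entirely.
For $\ell_0\le\ell\le L+1$, Lemma~\ref{lem:size} and~\eqref{eq:mesh} give
\begin{equation}\label{eq:seed}
\#(X_{\ell-1}\cap Q_{t_\ell})\ge\kappa kM/4-M/2\ge M .
\end{equation}

Assume~\eqref{eq:induction} for some $\ell\ge\ell_0$ with $t:=t_\ell\ge\eps$.
Then $2^\ell=kM/w(t)\le CL^2\eps^{-K-\eta}$, so $\ell\le L$.
The next three steps prove~\eqref{eq:induction} for $\ell+1$.
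Call a cached point \emph{good} if its estimate is at most $\tau=f_*+2t$.
Every cached point of $S_t$ is good, and every good point satisfies $f\le f_*+3t$.

\emph{Step 1: a window around the minimiser receives enough evaluations.}
Choose $m$ with $2^{-m-1}<2t^{1/s}\le2^{-m}$.
Then $1\le2^m\le\eps^{-1/s}$, so $0\le m\le L$.
Some $W\in\W_m$ contains all points of $I$ within distance $t^{1/s}$ of $x_*$.
Therefore
\begin{equation}\label{eq:window}
S_t\subseteq W,\qquad\|x-x_*\|^s\le8^st\ \text{ for all }x\in W .
\end{equation}
By~\eqref{eq:induction} and~\eqref{eq:seed}, $W$ contains a good point when $\W_m$ is sorted at level $\ell$.
So does every window ranked before it.
All these windows meet $\{f\le f_*+3t\}$.
This set is covered by $t^{-d-\eta}$ cubes of side $(3t)^{1/s}$, and each of these cubes meets at most $C$ windows of $\W_m$.
Hence the rank $\rho$ of $W$ is at most $C\eps^{-d-\eta}$.

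\emph{Step 2: the points of low score in $W$ are exhausted.}
Suppose that, while $W$ is processed at level $\ell$, a point $x\in X_\ell\cap W$ has score at most $\tau$.
Then $x\in P(I)$ for a frame with $|P|\le a_\ell$ whose image contains $M$ good points of $W$.
These points belong to $X_\ell$ and, by~\eqref{eq:window}, to $H_{bt}\subseteq O_{bt}$.
The upper bound in~\eqref{eq:mesh} gives
\[
\vol(P(I)\cap O_{bt})\ge M2^{-\ell-2}\ge\theta|P| .
\]
In particular $|P|>0$, and $x\in E_{bt}$ by Lemma~\ref{lem:union}.
Using~\eqref{eq:mesh} again, then Lemma~\ref{lem:path}(b),
\[
\#(X_\ell\cap E_{bt})\le C2^\ell\vol O_{bt}+M/2\le C2^\ell t^{-\eta}a_\ell+M/2\le CM\eps^{-\eta}.
\]
For $C_*$ large, this is smaller than $\lfloor B/\rho\rfloor$ by Step 1.
As long as an unevaluated point of score at most $\tau$ exists, the algorithm evaluates one, and it is a new point of $X_\ell\cap E_{bt}$.
So there is a moment at which no point of $(X_\ell\cap W)\setminus\V$ has score at most $\tau$.

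\emph{Step 3: at this moment, the path has been followed.}
Let $t'\in[t_{\ell+1},t_\ell]$.
Then $a_\ell/2\le|P_{t'}|\le a_\ell$ and $Q_{t'}\subseteq S_t\subseteq W$.
If $Q_{t'}$ contains $M$ cached points, they are good, and all points of $Q_{t'}$ have score at most $\tau$.
At the moment found in Step 2, this means that
\begin{equation}\label{eq:fill}
\#(\V\cap Q_{t'})\ge M\quad\Longrightarrow\quad X_\ell\cap Q_{t'}\subseteq\V .
\end{equation}
Each $Q_{t'}$ has volume at least $\kappa a_\ell/2$.
By Lemma~\ref{lem:path}(c) and uniform continuity, there is a finite sequence of such sets, from $Q_{t_\ell}$ to $Q_{t_{\ell+1}}$, in which two consecutive sets share a volume at least $\kappa a_\ell/4$.
By~\eqref{eq:mesh}, they share at least $\kappa kM/8-M/2\ge M$ points of $X_\ell$.
The first set contains $M$ cached points by~\eqref{eq:induction} and~\eqref{eq:seed}.
Applying~\eqref{eq:fill} along the sequence gives $X_\ell\cap Q_{t_{\ell+1}}\subseteq\V$, which is~\eqref{eq:induction} for $\ell+1$.

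By induction, \eqref{eq:induction} holds for the first $\ell\ge\ell_0$ with $t_\ell<\eps$, and this index is at most $L+1$.
By~\eqref{eq:seed}, the cache then contains a point of $Q_{t_\ell}\subseteq H_{t_\ell}$.
Its value is at most $f_*+\eps$.
\end{proof}

\begin{theorem}[Almost sure rate in the number of draws]\label{thm:rate}
Let $f$ be tame of order $s$, with unbiased draws of bounded variance.
Almost surely, Algorithm~\ref{algo:main} satisfies
\[
f(x^N)-f_*\le N^{-1/(2+d_s(f))+o(1)}\qquad\text{as }N\to\infty .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:calls}, a search of round $i$ evaluates at most $Ci^54^{i-j}$ points.
The round thus produces at most $Ci^74^i$ estimates and uses at most $Ci^94^i$ draws.

Let $i\ge\sigma_{\max}^2$.
By Chebyshev's inequality, a mean of $4i\,4^j$ draws is $2^{-j}$-accurate with conditional probability at least $3/4$.
By the Azuma--Hoeffding inequality, the median of $16i+1$ such means fails to be $2^{-j}$-accurate with conditional probability at most $e^{-2i}$.
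The series $\sum_ii^74^ie^{-2i}$ converges.
By the Borel--Cantelli lemma, almost surely all estimates of all late rounds have their intended accuracy.

Write $d=d_s(f)$, fix $\eta>0$, and take $k$ from Theorem~\ref{thm:search}.
In round $i$, consider
\[
j=\Bigl\lfloor\frac{2i}{2+d+3\eta}\Bigr\rfloor,\qquad\eps=2^{-j},\qquad B=4^{i-j},\qquad L=i^2 .
\]
Then $B\ge\eps^{-d-3\eta}$.
For large $i$, the pair $(j,k)$ is used in the round, and both conditions of Theorem~\ref{thm:search} hold.
Since $\sum_i2^{-i^2}$ converges, almost surely this search evaluates, in all late rounds, a point $x$ with $f(x)\le f_*+\eps$.
Its upper confidence bound $y(x)+\eps$ is at most $f_*+3\eps$.
All confidence bounds of the round are valid, so the incumbent has a gap at most
\[
3\eps\le6\cdot4^{-i/(2+d+3\eta)} .
\]
If $i$ is the last round completed within $N$ draws, then $N\le Ci^94^i$.
Hence the gap is at most $N^{-1/(2+d+4\eta)}$ for all large $N$.
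Let $\eta$ tend to $0$ along a sequence.
\end{proof}

\begin{corollary}[Composite problems are solved at the smooth rate]\label{cor:main}
On a composite problem of order $s$, with unbiased draws of bounded variance, Algorithm~\ref{algo:main} satisfies almost surely
\[
f(x^N)-f_*\le N^{-1/(2+d_s(f))+o(1)}\le N^{-s/(2s+n)+o(1)} .
\]
The bound is $N^{-1/2+o(1)}$ in each of the following cases:
\begin{itemize}
\item the smooth maps in the compositions are $C^\infty$;
\item $f(x)\ge f_*+c'\operatorname{dist}(x,Y)^s$ on $I$, for some finite set $Y$ and some $c'>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:composite}, Theorem~\ref{thm:rate} and $d_s(f)\le n/s$.
In the first case the result holds for every integer $s\ge2$.
In the second case $\mathcal N_s$ is bounded.
\end{proof}

\begin{corollary}[Exact evaluations]\label{cor:exact}
With exact values, one algorithm has the following property.
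For every $f$ tame of order $s$ and every $a>0$ with $a\,d_s(f)<1$, its gap after $N$ evaluations is almost surely $O(N^{-a})$.
\end{corollary}

\begin{proof}
In round $i$, run $\mathit{Search}(k,2^i,i^2)$ for all $k\le i$, and keep the best point.
By~\eqref{eq:calls}, the first $i+1$ rounds use at most $Ci^62^i$ evaluations.
For each $\eta>0$, Theorem~\ref{thm:search} applies in all late rounds with $\eps=2^{-i/(d_s(f)+3\eta)}$.
The Borel--Cantelli lemma concludes.
\end{proof}

\section{Optimality and analytical problems}\label{sec:lower}

\subsection{A lower bound on a single smooth function}

Theorem~\ref{thm:rate} concerns one function at a time.
A minimax bound, in which the hard function changes with $N$, would not show that it is sharp.
The next theorem provides one function that is hard for infinitely many $N$.
It uses the classical device of nested random bumps, as in~\cite{KSU}.

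\begin{theorem}[The exponent cannot be improved]\label{thm:lower}
Let $s>1$ and $d\in[0,n/s]$, and let the draws have independent standard Gaussian errors.
For any randomised algorithm, there is a $C^s$ function $f$ with $d_s(f)\le d$ such that, almost surely,
\[
f(x^N)-f_*\ge N^{-1/(2+d)-o(1)}
\]
along a sequence of values of $N$ tending to infinity.
There is also a $C^\infty$ function for which this holds with the exponent $1/2$.
\end{theorem}

\begin{proof}
Let $\vartheta=sd/n$ and $h_0=1$.
For $m\ge1$, set $h_m=h_{m-1}/(2q_m)$ and $a_m=2^{-m}h_m^s$, where
\[
q_m=\max\bigl\{2^m,\lceil h_{m-1}^{-\vartheta/(1-\vartheta)}\rceil\bigr\}\ \text{ if }\vartheta<1,
\qquad q_m=\lceil(2/h_{m-1})^m\rceil\ \text{ if }\vartheta=1 .
\]
In both cases $q_m\ge2^m$, $2^m=h_m^{-o(1)}$, and $q_m=h_m^{-\vartheta+o(1)}$.
Hence $q_m^n=a_m^{-d+o(1)}$.

Let $D_0=(0,1)^n$.
Divide the central half of $D_{m-1}$ into $q_m^n$ open cubes of side $h_m$, and choose $D_m$ uniformly among them.
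Fix a $C^\infty$ function $\psi$ with values in $[0,1]$, supported in $D_0$ and equal to $1$ on its central half.
Let $\psi_m$ be its copy rescaled to $D_m$, and set
\[
f=-\sum_{m\ge1}a_m\psi_m .
\]
The $m$-th term has $C^s$ norm at most $C2^{-m}$, so $f$ is $C^s$.
Its minimum is $-\sum_ma_m$, and $f\ge f_*+a_m$ outside $D_m$.

If $\vartheta=1$, then $d_s(f)\le d$ trivially.
Otherwise let $a_m\le t<a_{m-1}$.
The set $\{f\le f_*+t\}$ lies in $D_{m-1}$.
As $\log a_m/\log a_{m-1}$ is bounded, the side of this cube satisfies
\[
h_{m-1}=a_m^{(1-\vartheta)/s+o(1)}\le t^{(1-\vartheta)/s+o(1)} .
\]
So $\mathcal N_s(t)\le t^{-n\vartheta/s-o(1)}$, and $d_s(f)\le d$.

Let $N_m=\lfloor4^{-m}q_m^na_m^{-2}\rfloor=a_m^{-2-d+o(1)}$.
Condition on $D_1,\dots,D_{m-1}$, and let $g$ be the sum of the first $m-1$ terms of $f$.
The functions $f$ and $g$ agree outside $D_m$ and differ by at most $2a_m$ inside.
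Let $\mathbb P_g$ and $\mathbb P_f$ be the laws of the run up to $N_m$ draws.
By the chain rule for the Kullback--Leibler divergence,
\[
\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_f)\le2a_m^2\,\mathbb E_g[\text{number of draws in }D_m].
\]
The law $\mathbb P_g$ does not depend on $D_m$.
Averaged over $D_m,D_{m+1},\dots$, the right side is therefore at most $2a_m^2N_mq_m^{-n}\le2\cdot4^{-m}$, and $\mathbb P_g(x^{N_m}\in D_m)$ is at most $q_m^{-n}$.
By the inequalities of Pinsker and Jensen, the average of $\mathbb P_f(x^{N_m}\in D_m)$ is at most $q_m^{-n}+2^{-m}$.
This is summable.
By the Borel--Cantelli lemma and Fubini's theorem, there is a fixed $f$ such that, almost surely, $x^{N_m}\notin D_m$ for all large $m$.
The gap is then at least $a_m=N_m^{-1/(2+d)-o(1)}$.

For the last claim, repeat the argument with $q_m=2^m$ and $a_m=2^{-m}h_m^m$.
Then $f$ is $C^\infty$ and $N_m=a_m^{-2+o(1)}$.
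\end{proof}

\subsection{Analytical problems}

\paragraph{A curved valley.}
Let $F$ be $C^s$, with $F(z)=0$ and $\nabla F(z)\ne0$ at an interior point $z$ of $I$.
For $1<a\le s$, consider
\[
f(x)=|F(x)|+\|x-z\|_2^a .
\]
The set $\{f\le t\}$ is a sheet of thickness of order $t$ and width of order $t^{1/a}$.
Thus $d_1(f)=(n-1)(1-1/a)$, whereas $d_s(f)=0$.
For $n=5$ and $a=s=4$, the Lipschitz theory gives $N^{-1/5}$ up to logarithms, and Corollary~\ref{cor:main} gives $N^{-1/2+o(1)}$.
This is the order of the error made when all $N$ draws are spent on estimating a single value.

\paragraph{Other objectives.}
Corollary~\ref{cor:main} applies to $\ell_1$ and minimax fits of $C^s$ simulation outputs, to the largest eigenvalue of a symmetric matrix with $C^s$ entries, and to ReLU networks fed with $C^s$ features.
Theorem~\ref{thm:rate} also tolerates irregular numerical noise.
Suppose that $f$ is tame of order $s$, and multiply $f-f_*$ by any Borel function with values in $[1/\Lambda,\Lambda]$.
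The families $S_{t/\Lambda}$ and $O_{\Lambda t}$ show that the new function is tame of order $s$, and $d_s$ is unchanged.

\paragraph{The rate is not uniform.}
The cones $\min\{0,\|x-z\|-r\}$ are composites of every order, with a fixed number of operations.
There are about $r^{-n}$ of them with disjoint supports.
The divergence computation above, applied to one such cone, gives the classical conclusion that about $r^{-n-2}$ draws are needed to locate it.
A bound uniform in $z$ and $r$ therefore cannot improve on $N^{-1/(n+2)}$.
This is why the $o(1)$ in Corollary~\ref{cor:main} has to depend on the problem.

\section{Discussion}

For a fixed composite problem of order $s$, about $\eps^{-2-d}$ draws suffice to reach a small global gap $\eps$, where $d=d_s(f)\le n/s$.
The factor $\eps^{-2}$ pays for one estimate at the target precision.
The factor $\eps^{-d}$ pays for the search among cubes of side $\eps^{1/s}$, and it is needed on smooth functions too.
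The kinks and the qualified hidden constraint only add a factor $\eps^{-o(1)}$, once a start-up phase of problem-dependent length is over.

The result concerns the number of draws.
The meshes are huge, the scores rely on quantifier elimination, and the constants are not explicit.
No numerical performance is claimed.
The analysis does indicate which feature a practical method would need: frames that bend along the good points of the cache, and whose volume is controlled while their length is left free.

Several questions remain.
The factor $\eps^{-o(1)}$ comes mainly from Lemma~\ref{lem:inscribed}, and the proof does not show whether logarithms would suffice for composite problems.
Feasibility is observed exactly here, so constraints that are themselves estimated by Monte-Carlo draws are not treated.
Finally, it would be useful to replace the scores by a tractable rule with the same guarantee.

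\end{document}
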